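# On the accumulation points of a sequential quadratic programming method with an augmented Lagrangian line search: a sharp smoothness condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schittkowski proved that his sequential quadratic programming method has at least one Kuhn-Tucker accumulation point. His assumptions include bounded iterates and multipliers, bounded and uniformly positive definite matrices, and a relaxation variable bounded away from one. Keeping these assumptions, we determine how smooth the problem must be for *every* accumulation point to be a Kuhn-Tucker point.

A modulus of continuity $o(t\log(1/t))$ of the gradients is sufficient, provided that the relative reductions of the penalty parameters are summable. It is also sufficient for Schittkowski's own reduction rule if the Kuhn-Tucker values contain no interval, which is automatic for $C^n$ data in $n$ variables. The penalty parameters may be unbounded, and no further constraint qualification or second-order condition is needed. Both statements become false when $o$ is replaced by $O$. With Schittkowski's rule, the iterates need not converge even for quadratic data.

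## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):\qquad g_j(x)=0,\ \ j\le m_e,\qquad g_j(x)\ge0,\ \ m_e<j\le m, \tag{1}$$

where all functions are of class $C^1$. Schittkowski [11] analysed a version of the Wilson-Han-Powell method with a relaxed subproblem, an active set strategy and an augmented Lagrangian line search function. His Theorems (4.6) and (4.7) produce one accumulation point that satisfies the Kuhn-Tucker conditions. They give no information on the others. The obstacle is that the penalty parameters may tend to infinity, and each increase may add a fixed amount to the line search function.

Stronger conclusions have been obtained in other settings. Gill, Murray, Saunders and Wright [5] and Murray and Prieto [9] give convergence results for related augmented Lagrangian line searches, using second derivatives and regularity conditions at Kuhn-Tucker points. Dai and Schittkowski [2] extend the existence of a Kuhn-Tucker accumulation point to non-monotone line searches. Wang and Petra [12] show that all accumulation points are stationary for an $L_1$ line search, while Bolte and Pauwels [1] and Liu, Deng, Wang and Wen [7] prove convergence of the iterates of other methods by Łojasiewicz inequalities. In these last three works the penalty parameter is fixed or eventually constant.

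The following results are proved here, under the boundedness and definiteness assumptions of [11].

1. If the gradients have modulus of continuity $o(t\log(1/t))$, for instance if they are locally Lipschitz, then the search directions tend to zero, the objective values converge, and all accumulation points are Kuhn-Tucker points. This holds for summable relative reductions of the penalty parameters. For the reduction rule proposed in [11], we require in addition that the Kuhn-Tucker values contain no interval.
2. The smoothness condition is sharp. For the modulus $O(t\log(1/t))$ there is a run with a non-stationary accumulation point, although the constraint gradients are linearly independent everywhere. In particular, the conclusion of [11] cannot be extended to all accumulation points for $C^1$ data, or for Hölder continuous gradients.
3. With the reduction rule of [11], the accumulation points can fill an arc on a problem with quadratic data.
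4. The lower bound that [11] imposes on the weight of the relaxation variable is unnecessary.

The examples use the freedom in the choice of the matrices that the theorems of [11] allow. They are not claimed for a particular quasi-Newton update.

Sections 2 and 3 fix the notation and the algorithm. The convergence theorem is proved in Section 4, the examples follow in Section 5, and Section 6 lists what remains open.

## 2. Basic concepts

Let $L(x,u)=f(x)-u^Tg(x)$ and $a^+=\max(a,0)$. Put $h_j=|g_j|$ for $j\le m_e$, $h_j=(-g_j)^+$ for $j>m_e$, and $h=\sum_jh_j$. The Kuhn-Tucker conditions read

$$\nabla_xL(x,u)=0,\qquad h(x)=0,\qquad u_j\ge0,\ \ u_jg_j(x)=0\quad(j>m_e). \tag{2}$$

The value of $f$ at such a point is called a *Kuhn-Tucker value*.

Let $x_k$ and $v_k$ be the current iterate and multiplier estimate, with $v_j^{(k)}\ge0$ for $j>m_e$. For a fixed $\epsilon>0$, the inactive set is

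$$K_k^*=\{j>m_e:\ g_j(x_k)>\epsilon,\ v_j^{(k)}=0\}.$$

For $j\notin K_k^*$ let $a_j=\nabla g_j(x_k)$ and $\nu_j=1-\delta$. For $j\in K_k^*$ let $a_j$ be the most recently computed gradient of $g_j$, and $\nu_j=1$. With $B_k$ positive definite and $\rho_k>0$, the subproblem is

$$\begin{aligned}\min_{d,\ 0\le\delta\le1}\quad&\tfrac12d^TB_kd+\nabla f(x_k)^Td+\tfrac12\rho_k\delta^2\\
\text{subject to}\quad&w_j:=a_j^Td+\nu_jg_j(x_k)\ \begin{cases}=0,&j\le m_e,\\ \ge0,&j>m_e.\end{cases}\end{aligned} \tag{3}$$

Its solution $(d_k,\delta_k)$ and multiplier $u_k$ satisfy, with the index $k$ suppressed,

$$Bd+\nabla f=\sum_ju_ja_j,\qquad u_jw_j=0,\qquad u_j\ge0\ \ (j>m_e). \tag{4}$$

Consequently

$$\nabla f^Td=-d^TBd-\sum_j\nu_ju_jg_j. \tag{5}$$

We write the line search function of [11] as

$$\phi_r(x,v)=f(x)+\sum_j\left(\tfrac12r_jc_j^2-v_jc_j\right),\qquad c_j=\begin{cases}g_j(x),&j\le m_e,\\ \min(g_j(x),v_j/r_j),&j>m_e.\end{cases} \tag{6}$$

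The $j$-th term is of class $C^1$. Its derivatives with respect to $g_j$, $v_j$, $r_j$ are $r_jc_j-v_j$, $-c_j$, $\frac12c_j^2$. The penalty parameters are updated by

$$r_j^{(k+1)}=\max\left(\sigma_j^{(k)}r_j^{(k)},\ \frac{2m\,(u_j^{(k)}-v_j^{(k)})^2}{(1-\delta_k)\,d_k^TB_kd_k}\right). \tag{7}$$

Two choices of the reduction factors are considered:

**(S)** $0<\sigma_j^{(k)}\le1$ and $\sum_k(1-\sigma_j^{(k)})<\infty$ for all $j$.

**(D)** $\sigma_j^{(k)}=\min\bigl(1,\ k/\sqrt{r_j^{(k)}}\bigr)$.

Condition (S) comes from Lemma (2.1) of [11] and includes $\sigma_j^{(k)}\equiv1$. Rule (D) is the one used in the algorithm of [11]. The vectors $r_0$ and $r_1$ are taken to be positive, so that (6) is defined. The relative increase of a parameter is denoted by

$$\theta_j^{(k)}=\bigl(1-r_j^{(k)}/r_j^{(k+1)}\bigr)^+.$$

**(2.1) Lemma:** *Assume (S) or (D) and fix $j$.*

*a) $\inf_kr_j^{(k)}>0$ and $\sum_k|1/r_j^{(k+1)}-1/r_j^{(k)}|<\infty$.*

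*b) The series $\sum_k\theta_j^{(k)}/\log^3(3+r_j^{(k+1)})$ converges under (S). Under (D) it converges unless $r_j^{(k)}\to\infty$.*

**Proof:** We drop $j$. Under (S) we have $\prod\sigma^{(k)}>0$, so $r^{(k)}\ge\underline r>0$, and $1/r^{(k)}$ rises by at most $(1-\sigma^{(k)})/\underline r$ in step $k$. Under (D),

$$r^{(l)}\ge\min(r^{(k)},k^2)\qquad(l\ge k\ge1).$$

This gives a positive lower bound and shows that $1/r^{(k)}$ rises by at most $k^{-2}$. A positive sequence with summable rises has finite variation, which proves a).

Let $\tau_k=\log^+(r^{(k+1)}/r^{(k)})\ge\theta^{(k)}$ and $T_k=\tau_0+\dots+\tau_k$. Under (S), $\log r^{(k+1)}\ge T_k-C$. The series is therefore dominated by a multiple of $\sum\tau_k(1+T_k)^{-3}<\infty$. Under (D), an unbounded sequence $r^{(k)}$ tends to infinity. A bounded one is eventually nondecreasing, and then $\sum\tau_k<\infty$. ∎

## 3. The algorithm

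Fix $0<\beta<1$ and $0<\mu<\frac12$.

**(3.1) Algorithm:** Choose $x_0$, $r_0$, and $v_0$ with $v_j^{(0)}\ge0$ for $j>m_e$. For $k=0,1,\dots$:

1) Choose $B_k$ and $\rho_k$, solve (3), and compute $r_{k+1}$ from (7).

2) Let $\varphi_k(\alpha)=\phi_{r_{k+1}}(x_k+\alpha d_k,\ v_k+\alpha(u_k-v_k))$. Starting from $\alpha=1$, take as $\alpha_k$ the first trial value with
$$\varphi_k(\alpha)\le\varphi_k(0)+\mu\alpha\varphi_k'(0). \tag{8}$$
A rejected $\alpha$ is replaced by $\max(\beta\alpha,\bar\alpha)$, where $\bar\alpha$ minimizes the parabola determined by $\varphi_k(0)$, $\varphi_k'(0)$, $\varphi_k(\alpha)$.

3) Set $x_{k+1}=x_k+\alpha_kd_k$ and $v_{k+1}=v_k+\alpha_k(u_k-v_k)$.

This is Algorithm (3.1) of [11] with arbitrary $\rho_k>0$. The fallback direction (18) of that paper is excluded from its convergence theorems and is omitted here too. The line search is finite whenever $\varphi_k'(0)<0$, by [11, Corollary (4.5)].

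The following assumptions are taken over from [11]:

**(i)** $d_k^TB_kd_k\ge\gamma\|d_k\|^2$ with a fixed $\gamma>0$.

**(ii)** $\delta_k\le\bar\delta<1$.

**(iii)** $\{x_k\}$, $\{u_k\}$ and $\{B_k\}$ are bounded.

Then $\{v_k\}$ is bounded, and so is $\{d_k\}$ by (4) and (i). Let $X$ be a closed ball containing all $x_k$ and $x_k+d_k$. If $d_k=0$, then $(x_k,u_k)$ satisfies (2), so we consider infinite runs with $d_k\ne0$. The smoothness condition is:

**(iv)** On $X$, the gradients of $f$ and of all $g_j$ have a modulus of continuity $\omega$ with $\omega(t)=o(t\log(1/t))$ as $t\downarrow0$.

On a convex set, the modulus of continuity of a function has a concave majorant that is at most twice as large. After adding $t$, we may therefore assume that $\omega$ is concave and increasing on $[0,\infty)$, with $\omega(t)\ge t$. In particular, $\omega(at)\le a\omega(t)$ for $a\ge1$.

For rule (D) we shall also need:

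**(T)** The set of Kuhn-Tucker values contains no interval of positive length.

## 4. Global convergence analysis

Throughout this section, (i)–(iv) and one of (S), (D) are in force. The letter $C$ denotes constants independent of $k$, and $M\ge1$ bounds all components of $u_k$ and $v_k$ in absolute value. We put

$$f_k=f(x_k),\qquad\Phi_k^-=\phi_{r_k}(x_k,v_k),\qquad\Phi_k=\phi_{r_{k+1}}(x_k,v_k),\qquad E_k=\sum_jr_j^{(k+1)}c_j^2,$$

where $c_j$ is evaluated at $(x_k,v_k,r_{k+1})$. In proofs the index $k$ is often suppressed, and $r$ then means $r_{k+1}$.

The argument compares two time scales, with time measured by $\sum\alpha_k$. The quantity $E_k$ decays exponentially in this time, whereas leaving the vicinity of a Kuhn-Tucker point takes long. We begin by sharpening Theorem (4.2) of [11]. The new estimate contains $E_k$ and needs no condition on $\rho_k$.

**(4.1) Lemma:** *We have $-\varphi_k'(0)\ge\frac14\bigl(d_k^TB_kd_k+(1-\delta_k)E_k\bigr)$. Hence, with $\kappa=\frac\mu4\min(\gamma,1-\bar\delta)$,*

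$$\Phi_{k+1}^-\le\Phi_k-\kappa\alpha_k(\|d_k\|^2+E_k). \tag{9}$$

**Proof:** By (5) and (6),

$$-\varphi'(0)=d^TBd+\sum_j\bigl[\nu_ju_jg_j+(v_j-r_jc_j)\nabla g_j^Td+c_j(u_j-v_j)\bigr].$$

For $j\in K^*$ we have $v_j=c_j=0$, and the bracket is nonnegative. For the other indices, $\nabla g_j^Td=w_j-(1-\delta)g_j$ and

$$(v_j-r_jc_j)w_j\ge0,\qquad(v_j-r_jc_j)g_j=(v_j-r_jc_j)c_j,\qquad u_jg_j\ge u_jc_j.$$

So the bracket is at least $(2-\delta)c_j(u_j-v_j)+(1-\delta)r_jc_j^2$.

Put $a=d^TBd$ and $b=(1-\delta)E$. By (7), $\sum_j(u_j-v_j)^2/r_j\le(1-\delta)a/2$. The Cauchy-Schwarz inequality yields

$$-\varphi'(0)\ge a+b-\sqrt{2ab}\ge\tfrac14(a+b).$$

Now (9) follows from (8). ∎

**(4.2) Lemma:** *There is a summable sequence $\zeta_k\ge0$ such that*

*a) $h(x_k)+\sum_j|u_j^{(k)}g_j(x_k)|+\|\nabla_xL(x_k,u_k)\|\le C\|d_k\|$,*

*b) $|\Phi_k-f_k-\frac12E_k|\le C\|d_k\|$,*

*c) $\Phi_k-\Phi_k^-\le\frac12\sum_j(r_j^{(k+1)}-r_j^{(k)})h_j(x_k)^2+\zeta_k$.*

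**Proof:** If $j\le m_e$, or $g_j\le0$, or $u_j>0$, then (3), (4) and (ii) give $|g_j|\le C\|d\|$. This bounds the first two terms in a). Further,

$$\nabla_xL=-Bd+\sum_{j\in K^*}u_j(a_j-\nabla g_j),$$

and $u_j\le u_jg_j/\epsilon$ on $K^*$. This completes a).

The left side of b) equals $|v^Tc|$. In the three cases just listed, $|c_j|\le|g_j|\le C\|d\|$. Otherwise $u_j=0$ and $0\le v_jc_j\le v_j^2/r_j\le d^TBd\le C\|d\|$ by (7).

For c), note that $c_j^2=h_j^2$ unless $j>m_e$ and $g_j>0$. In that case $h_j=0$, and the $r_j$-derivative of the $j$-th term of (6) lies in $[0,M^2/(2r_j^2)]$. We may take $\zeta_k=\frac12M^2\sum_j|1/r_j^{(k+1)}-1/r_j^{(k)}|$, which is summable by Lemma (2.1). ∎

Next we need a residual whose growth along the iterates can be controlled without a constraint qualification. It involves the exact penalty function $P=f+(M+1)h$. As with the ghost penalties of [4], this function appears only in the analysis. Let

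$$U=\{\lambda:\ \|\lambda\|_\infty\le M,\ \lambda_j\ge0\text{ for }j>m_e\}.$$

For $\lambda\in U$, the difference $P-L=\lambda^Tg+(M+1)h$ satisfies $h\le P-L$ and $\sum_j|\lambda_jg_j|\le M(P-L)$. Define $t_k$ as the least $t\ge0$ for which there are $y\in X$ and $\lambda\in U$ with

$$\|x_k-y\|\le t,\qquad\|\nabla_xL(y,\lambda)\|\le\omega(t),\qquad P(x_k)-L(x_k,\lambda)\le t\omega(t). \tag{10}$$

The minimum exists by compactness. Put $\chi_k=t_k\omega(t_k)\ge t_k^2$.

**(4.3) Lemma:** *With $\Delta_k=\alpha_k\|d_k\|$ we have*

*a) $h(x_k)\le\chi_k\le C\|d_k\|$ and $\|d_k\|\le C\omega(t_k)$,*

*b) $h_j(x_{k+1})\le h_j(x_k)+C\Delta_k\omega(\Delta_k)$ for all $j$,*

*c) $t_{k+1}\le t_k+C\Delta_k$.*

**Proof:** a) The first inequality follows from (10). For the second, take $y=x_k$ and $\lambda=u_k$. By Lemma (4.2) a), both $\|\nabla_xL\|^2$ and $P-L$ are at most $C\|d\|$. Since $\omega(t)^2\ge t\omega(t)$, condition (10) holds when $t\omega(t)=C\|d\|$.

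Now let $y,\lambda$ satisfy (10) with $t=t_k$. Then $\|\nabla_xL(x_k,\lambda)\|\le C\omega(t_k)$. For $j\notin K^*$,

$$\lambda_j\nabla g_j^Td=\lambda_jw_j-\nu_j\lambda_jg_j\ge-|\lambda_jg_j|.$$

For $j\in K^*$ we have $|\lambda_j\nabla g_j^Td|\le C\lambda_j\le C\lambda_jg_j/\epsilon$. Hence $\nabla f^Td\ge-C\omega(t_k)\|d\|-C\chi_k$. On the other hand, (5) gives

$$\nabla f^Td\le-\gamma\|d\|^2+(1-\delta)Mh. \tag{11}$$

As $h\le\chi_k\le\omega(t_k)^2$, the two estimates imply $\|d\|\le C\omega(t_k)$.

b) For $j\notin K^*$,

$$g_j(x_{k+1})=(1-\alpha(1-\delta))g_j+\alpha w_j+O(\Delta\omega(\Delta)).$$

For $j\in K^*$, $h_j(x_{k+1})\le(C\Delta-\epsilon)^+\le C\Delta^2$. In both cases

$$h_j(x_{k+1})\le(1-\alpha(1-\delta))h_j(x_k)+C\Delta\omega(\Delta).$$

c) The last inequality and (11) give $P(x_{k+1})-P(x_k)\le C\Delta\omega(\Delta)$. Keep the same $y,\lambda$. On the segment from $x_k$ to $x_{k+1}$ we have $\|\nabla_xL(\cdot,\lambda)\|\le C\omega(t_k+\Delta)$. Thus

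$$P(x_{k+1})-L(x_{k+1},\lambda)\le t_k\omega(t_k)+C\Delta\,\omega(t_k+\Delta).$$

With $C\ge1$, the pair $y,\lambda$ therefore satisfies (10) at $x_{k+1}$ for $t=t_k+C\Delta$. ∎

In particular, $\{t_k\}$ is positive and bounded, and $t_{k+1}\le t_k+C_1\alpha_k\omega(t_k)$ for some $C_1$. Put $\vartheta=\kappa/24$. By (iv) we can choose $R\ge1$ so large that

$$\ell_k=\log(R/t_k)$$

satisfies $\ell_k\ge1$ and $C_1\omega(t_k)/t_k\le\vartheta\ell_k$ for all $k$. This is the only place where the "$o$" in (iv) is used. We obtain

$$\ell_{k+1}\ge(1-\vartheta\alpha_k)\ell_k,\qquad\|d_k\|\le C\ell_kt_k\le C\ell_k^{-6}. \tag{12}$$

If $r_j$ is raised in step $k$, then (7) gives $r_j^{(k+1)}\le C\|d_k\|^{-2}$. So there is a constant $A$ such that

$$\theta_j^{(k)}>0\ \Longrightarrow\ r_j^{(k+1)}\le A\chi_k^{-2},\quad r_j^{(k+1)}h_j(x_k)^2\le A,\quad\log(3+r_j^{(k+1)})\le C\ell_k. \tag{13}$$

The sequence $E_k$ need not be bounded, but it can be large only very close to stationarity.

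**(4.4) Lemma:** *$E_k\le C\ell_k^4$.*

**Proof:** We account in advance for all increases that (13) permits, by setting

$$Y_k(r)=\tfrac12\sum_j(A\chi_k^{-2}-r_j)^+h_j(x_k)^2\in[0,A/2].$$

By (13), $\max(r_j,A\chi_k^{-2})$ does not increase when $r_k$ is replaced by $r_{k+1}$. Lemma (4.2) c) then gives

$$\Phi_k+Y_k(r_{k+1})\le\Phi_k^-+Y_k(r_k)+\zeta_k. \tag{14}$$

By (12), $\Delta_k\omega(\Delta_k)\le C\alpha_k\ell_k^2\chi_k$. Lemma (4.3) a), b) show that $h_j^2$ increases by at most $C\alpha_k\ell_k^4\chi_k^2$ in step $k$. Changing first $\chi$ and then $h_j$ in the definition of $Y$, we get for every positive $r$

$$Y_{k+1}(r)-Y_k(r)\le\tfrac A2\bigl(1-\chi_{k+1}^2/\chi_k^2\bigr)^++C\alpha_k\ell_k^4.$$

By concavity of $\omega$ and (12), the first term on the right is at most

$$A\log^+(\chi_k/\chi_{k+1})\le2A(\ell_{k+1}-\ell_k)^+\le2A(\ell_{k+1}-\ell_k+\vartheta\alpha_k\ell_k).$$

For $A'>0$ let

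$$Z_k=\Phi_k+Y_k(r_{k+1})-2A\ell_k-A'\ell_k^4.$$

Combining these estimates with (9), (14) and $\ell_{k+1}^4\ge(1-4\vartheta\alpha_k)\ell_k^4$, we find

$$Z_{k+1}\le Z_k+\alpha_k\bigl(-\kappa E_k+(C_2+4\vartheta A')\ell_k^4\bigr)+\zeta_{k+1},$$

with $C_2$ independent of $A'$. Lemma (4.2) b) gives $E_k\ge Z_k+A'\ell_k^4-C$. The choice $A'=2C_2/\kappa$ leads to

$$Z_{k+1}\le(1-\kappa\alpha_k)Z_k+C\alpha_k+\zeta_{k+1}\le\max(Z_k,C/\kappa)+\zeta_{k+1}.$$

So $Z_k$ is bounded above, and the claim follows from Lemma (4.2) b). ∎

We now replace $\Phi_k$ by a quantity in which the excess over $f_k$ is discounted near stationarity.

**(4.5) Lemma:** *There are numbers $W_k$ with $|W_k-f_k|\le C/\ell_k$ and*

$$W_{k+1}\le W_k-\kappa\alpha_k\|d_k\|^2+\zeta_{k+1}+C\ell_{k+1}^{-3}\sum_j\theta_j^{(k+1)}. \tag{15}$$

**Proof:** For a large constant $D$ define

$$\Gamma_k(e)=\min\bigl(e,\ D\ell_k^{-3}\sqrt{e^+}\bigr).$$

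This function is concave, nondecreasing and 1-Lipschitz, and it equals $e$ for $e\le D^2\ell_k^{-6}$. Put

$$e_k=\Phi_k-f_k,\quad e_k^-=\Phi_k^--f_k,\quad W_k=f_k+\Gamma_k(e_k),\quad W_k^-=f_k+\Gamma_k(e_k^-).$$

The bound on $|W_k-f_k|$ follows from Lemmas (4.2) b), (4.4) and (12).

*The line search.* We claim that $W_{k+1}^-\le W_k-\kappa\alpha_k\|d_k\|^2$. If $e_k\le D^2\ell_k^{-6}$, then $W_k=\Phi_k$ and $W_{k+1}^-\le\Phi_{k+1}^-$, so (9) applies.

Otherwise $e_k\ge\Gamma_k(e_k)\ge D^2\ell_k^{-6}$. By (12), this exceeds any prescribed multiple of $\|d_k\|$ when $D$ is large. Using (9), Lemma (4.2) b) and $|f_{k+1}-f_k|\le C\alpha_k\|d_k\|$, we obtain

$$e_{k+1}^-\le(1-2\kappa\alpha_k)e_k+C\alpha_k\|d_k\|\le(1-\kappa\alpha_k)e_k.$$

Together with (12), this gives

$$\Gamma_{k+1}(e_{k+1}^-)\le(1-\vartheta\alpha_k)^{-3}(1-\kappa\alpha_k)^{1/2}\,\Gamma_k(e_k)\le(1-\kappa\alpha_k/8)\,\Gamma_k(e_k).$$

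For large $D$, the gain $\kappa\alpha_k\Gamma_k(e_k)/8$ exceeds $|f_{k+1}-f_k|+\kappa\alpha_k\|d_k\|^2$. The claim follows.

*The penalty update.* Let $J=\frac12\sum_j\theta_jr_jh_j^2\le\frac12E_k$. Lemma (4.2) c) says that $e_k^-\ge e_k-J-\zeta_k$. If $J=0$, then $W_k-W_k^-\le\zeta_k$.

If $J>0$, choose $b=C\|d_k\|$ such that $q=e_k+b\ge\frac12E_k$. Concavity on $[-b,e_k]$ yields

$$\Gamma_k(e_k)-\Gamma_k(e_k-J)\le\frac Jq\bigl(\Gamma_k(e_k)+b\bigr)\le D\ell_k^{-3}\frac J{\sqrt q}+b\,\frac Jq.$$

Since $q\ge\frac12r_jh_j^2$ for every $j$, we have $J/q\le\sum_j\theta_j$. By (13), we also have $J/\sqrt q\le\sqrt{A/2}\sum_j\theta_j$. Hence

$$W_k-W_k^-\le\zeta_k+C\ell_k^{-3}\sum_j\theta_j^{(k)},$$

and (15) follows. ∎

**(4.6) Theorem:** *Let Algorithm (3.1) generate an infinite sequence satisfying (i)–(iv). Assume either (S), or (D) together with (T). Then*

*a) $d_k\to0$,*

*b) $\{f(x_k)\}$ converges,*

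*c) every accumulation point of $\{(x_k,u_k)\}$ satisfies the Kuhn-Tucker conditions (2).*

*Under (S) we also have $\sum_k\alpha_k\|d_k\|^2<\infty$.*

**Proof:** It suffices to show that $t_k\to0$ and that $W_k$ converges. Parts a), b), c) then follow from Lemmas (4.3) a), (4.5) and (4.2) a), respectively.

Let $p\le k$, $\eta\ge t_p$ and $S=\sum_{p\le i<k}\alpha_i\|d_i\|^2$. Then

$$t_k\le\eta+C\bigl(\sqrt S+S/\eta^2\bigr). \tag{16}$$

To see this, let $l$ be the last index in $[p,k]$ with $t_l\le\eta$. If $l<k$, then $\Delta_l\le\sqrt S$, and $\|d_i\|\ge\eta^2/C$ for $l<i<k$. Summing Lemma (4.3) c) gives (16).

Let $N$ be the set of those $j$ for which the series in Lemma (2.1) b) diverges. By (13), the terms of (15) with $j\notin N$ are summable over $k$.

*Case 1: $N$ is empty.* This is always so under (S). Since $W_k$ is bounded, (15) shows that it converges and that $\sum\alpha_k\|d_k\|^2<\infty$.

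As in [11], $\liminf\|d_k\|=0$. Otherwise, by (7) and Lemma (2.1), the $r_k$ would stay in a compact subset of the open positive orthant. The functions $\varphi_k'$ would be equicontinuous on $[0,1]$, with $\sup_k\varphi_k'(0)<0$. Then (8) would hold on a fixed interval $[0,\alpha']$ with $0<\alpha'\le1$, so that $\alpha_k\ge\beta\alpha'$. This contradicts the summability.

Hence $\liminf t_k=0$. Applying (16) with large $p$ and $t_p\le\eta$ gives $\limsup t_k\le\eta$ for every $\eta>0$.

*Case 2: $N$ is not empty.* Then (D) and (T) hold, and $r_j^{(k)}\to\infty$ for $j\in N$. Let $p_1<p_2<\dots$ be the steps in which some $r_j$ with $j\in N$ is raised. By (13), $\ell_{p_i}\to\infty$, so $t_{p_i}\to0$ and $d_{p_i}\to0$. Put $S_i=\sum_{p_i\le k<p_{i+1}}\alpha_k\|d_k\|^2$. Lemma (4.5) gives

$$0\le\kappa S_i\le f_{p_i}-f_{p_{i+1}}+o(1). \tag{17}$$

The upward increments of $\{f_{p_i}\}$ thus tend to zero. Every number between its lower and upper limits is therefore an accumulation value. By Lemma (4.2) a), each of these numbers is a Kuhn-Tucker value. So $\{f_{p_i}\}$ converges by (T).

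Now (17) gives $S_i\to0$, and (16) gives $t_k\to0$. Finally, (15) shows that $W_{p_{i+1}}-o(1)\le W_k\le W_{p_i}+o(1)$ for $p_i\le k\le p_{i+1}$. Hence $W_k$ converges. ∎

The use of (T) in Case 2 is a familiar device for methods without monotone descent; see, for example, [3].

**(4.7) Corollary:** *a) If $f$ and all $g_j$ are of class $C^{\max(n,2)}$, then (i)–(iii) alone imply a)–c) of Theorem (4.6), under either (S) or (D).*

*b) In the situation of Theorem (4.6), if some accumulation point of $\{x_k\}$ is isolated among the Kuhn-Tucker points, then $\{x_k\}$ converges to it.*

**Proof:** a) Condition (iv) is clear. At a Kuhn-Tucker point, $\nabla f$ is a combination of linearly independent gradients of active constraints, with index set $I$ say. The point is then critical for $f$ on the manifold where $g_j=0$ for $j\in I$ and these gradients are independent. By Morse's theorem [8], the critical values of a real $C^n$ function on a $C^n$ manifold of dimension at most $n$ form a null set. There are finitely many sets $I$, so (T) holds.

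b) A bounded sequence with $x_{k+1}-x_k\to0$ has a connected set of accumulation points [10]. ∎

## 5. Counterexamples

We use the values $\beta=\mu=0.1$ recommended in [11]. Runs are built by prescribing $d_k$ and $u_k$. The matrix is then supplied by the BFGS formula applied to the identity.

**(5.1) Lemma:** *Suppose that $K_k^*$ is empty and that $d\ne0$ is feasible for (3) with $\delta=0$. Let $u$ satisfy the sign and complementarity conditions in (4), and $u^Tg(x_k)=0$. Put $b=-\nabla_xL(x_k,u)$, assume $\|b\|^2+\|d\|^2\le C\,b^Td$, and let*

$$B_k=I-\frac{dd^T}{d^Td}+\frac{bb^T}{b^Td}.$$

*Then $(d,0)$ solves (3) with multiplier $u$ for every $\rho_k>0$, and $d^TB_kd=-\nabla f(x_k)^Td$. The eigenvalues of $B_k$ lie between positive bounds that depend only on $C$ and $n$.*

**Proof:** The matrix is positive definite, with $B_kd=b$, $\|B_k\|\le1+C$ and $\det B_k=b^Td/d^Td\ge1/C$. So (4) and (5) hold. The optimality condition for $\delta$ holds because $\rho_k\delta+u^Tg=0$. ∎

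Such runs do not depend on $\rho_k$. For large $\rho_0$ they therefore also satisfy the additional hypothesis on $\rho_k$ in [11].

**(5.2) Theorem:** *There is a problem (1) with $n=5$ and $m=2$ that has the following properties. The constraints are quadratic, with linearly independent gradients everywhere. The gradient of $f$ has modulus of continuity $O(t\log(1/t))$, and there are only two Kuhn-Tucker values. Some run of Algorithm (3.1), generated both by (D) and by $\sigma_j^{(k)}\equiv1$, satisfies (i)–(iii) and has an accumulation point that is not a Kuhn-Tucker point.*

**Proof:** Let $x=(\xi,y_1,z_1,y_2,z_2)$ and consider

$$\min F(\xi):\qquad g_1=y_1-z_1^2=0,\qquad g_2=y_2-z_2^2\ge0.$$

Here $F$ is even, $F(0)=0$, and

$$F'(\xi)=\xi\log_2(1/\xi)\quad(0<\xi\le\tfrac12),\qquad F'(\xi)=|1-\xi|\quad(\xi\ge\tfrac12).$$

The Kuhn-Tucker points have $\xi\in\{0,\pm1\}$, and the problem has the stated properties. We construct a run that returns to $|\xi|=2$ infinitely often.

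At all iterates we shall have $g_i=-h_i\le0$. A direction is specified by $d_\xi$, $d_{z_i}$ and $D_i=\nabla g_i^Td$, with $D_1=h_1$ and $D_2\ge h_2$. Then

$$g_i(x+\alpha d)=-h_i+\alpha D_i-\alpha^2d_{z_i}^2.$$

We take $|d_{z_i}|\le1$ and $z_id_{z_i}\le0$, which keeps $|z_i|\le1$. A multiplier $u_i$ is nonzero only if $h_i=D_i=0$. Every step will satisfy

$$F'(\xi)d_\xi<0,\qquad|F'(\xi)|\le C|d_\xi|,\qquad\|d\|+\|u\|\le C|F'(\xi)|,$$

with one constant $C$. Lemma (5.1) then applies and gives (i)–(iii). Unless stated otherwise, $u=0$, $d_{z_i}=0$ and $D_i=h_i$.

The run consists of cycles that begin with $|\xi|=2$, $h=0$ and $v=0$. By symmetry we describe a cycle starting at $\xi=2$. The first cycle has instead $z_i=0$, $v_0=(\frac14,\frac14)$ and $r_0=(\frac12,\frac12)$, so that both rules give $r_1=r_0$. We shall maintain $r_j^{(k)}\le k^2$ for $k\ge1$, so the two rules agree afterwards as well. Below, $r_1,r_2$ and $v_1,v_2$ denote current components.

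At the start of a cycle choose $\eta>0$ sufficiently small, depending on the current $r_2$. Put $s_0=\log_2(1/\eta)$ and choose an integer $N$ with $4^N\ge\max(\eta^{-9},r_1)$. The constants in the $O$-terms below do not depend on the cycle.

*Phase 1: raising $r_1$.* Halve $\xi-1$ at least once, and continue until $k\ge2^{N+1}$. Write $\xi=1+a$. Step to $1-2^{-N}a$ with $u=(a,0)$. Then double $1-\xi$ until $\xi=\frac12$.

The constraints vanish along these steps, so (8) involves only $F$ and holds for $\alpha=1$. The first doubling has $|u_1-v_1|=a$ and $d^TBd=4^{-N}a^2$. It sets $r_1=4^{N+1}$. From then on $u_1=v_1=0$, and $r_1$ is constant for the rest of the cycle.

*Phase 2: approaching $\xi=0$.* Step to $\xi=\eta$ with $u=(0,100)$ and $d_{z_2}^2=F'(\eta)$. The second entry of the maximum in (7) is bounded by an absolute constant. We have $\varphi(0)=F(\frac12)\ge\frac18$ and $|\varphi'(0)|\le\frac14$, while $\varphi(1)\to0$ as $\eta\to0$. So the full step is accepted. It results in $h_1=0$, $h_2=F'(\eta)$ and $v=(0,100)$.

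*Short steps.* Let $\Lambda=480$ and $s=\log_2(1/|\xi|)$. Fix $\xi_0\in(0,\frac14)$ with $\Lambda F'(\xi_0)\le\frac14$. A short step has $d_\xi=-\Lambda F'(\xi)=-\Lambda s\xi$ and a target steplength $\alpha^*$. There are three kinds:

| kind | $\alpha^*$ | $D_2$ | factor multiplying $\lvert\xi\rvert$ if $\alpha^*/10\le\alpha_k\le\alpha^*$ |
|---|---|---|---|
| up | $30/(\Lambda s)$ | $h_2$ | in $[2,29]$ |
| down | $1/(2\Lambda s)$ | $h_2$ | in $[1/2,\,19/20]$ |
| transfer | $1/(2\Lambda s)$ | $\Lambda sh_2$ | in $[1/2,\,19/20]$ |

A transfer is used only when $h_2\le|\xi|$, and it multiplies $h_2$ by the same factor as $|\xi|$. The other two kinds multiply $h_2$ by $1-\alpha_k$. Every short step multiplies $v_2$ by $1-\alpha_k$.

With $H=\frac12r_1h_1^2$, we have on $[0,\alpha^*]$

$$\begin{aligned}\varphi(\alpha)&=F(\xi+\alpha d_\xi)+Q(\alpha)+G(\alpha),\\
Q(\alpha)&=H(1-\alpha)^2+v_2(1-\alpha)(h_2-\alpha D_2)+\tfrac12r_2(h_2-\alpha D_2)^2,\\
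G(\alpha)&=r_1h_1(1-\alpha)\alpha^2d_{z_1}^2+\tfrac12r_1\alpha^4d_{z_1}^4.\end{aligned}$$

Phases 3 and 4 will consist of $O(s_0)$ short steps. We shall verify inductively that at each of them

$$\eta^2\le|\xi|\le\xi_0,\qquad0<h_2\le2|F'(\xi)|,\qquad Q(0)\ge1. \tag{18}$$

When $r_2$ is raised in a short step, its new value is $4v_2^2/(\Lambda F'^2)$. By (18), this adds $O(1)$ to the line search function. Hence $\varphi(0)=O(s_0)$. For small $\eta$ it follows that $h_1\le\eta^2\le|F'(\xi)|$ and $r_2\le\eta^{-5}\le k^2$.

We claim that $d_{z_1}$ can be chosen with $|d_{z_1}|\le|d_\xi|$ so that

$$\alpha^*/10\le\alpha_k\le\alpha^*,\qquad H^{\rm new}\ge(1-\alpha_k)^2H+\tfrac12\,10^{-4}\alpha^*|Q'(0)|. \tag{19}$$

Each term of $Q$ is a nonnegative multiple of a product $(1-a\alpha)(1-b\alpha)$ with $a,b\ge1$ and $a\alpha^*,b\alpha^*\le\frac12$. Therefore

$$-Q'(0)\ge2Q(0)\ge2,\qquad Q(\alpha^*)-Q(0)\le\tfrac34\alpha^*Q'(0).$$

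All trial points have $|\xi+\alpha d_\xi|\le\frac14$, where $F$ is convex and $|F'|\le\frac12$. Also $|d_\xi|\le\frac14$. So for $d_{z_1}=0$, inequality (8) holds at $\alpha^*$ with a margin of at least $\frac12\alpha^*|Q'(0)|$. For $|d_{z_1}|=|d_\xi|$ it fails, because

$$\varphi(\alpha^*)\ge\tfrac12r_1(\xi/2)^4\ge\frac1{32\eta}>\varphi(0).$$

Neither $r$ nor $\varphi'(0)$ depends on $d_{z_1}$. By continuity we may choose $d_{z_1}$ so that (8) is an equality at $\alpha^*$. Then $G(\alpha^*)\ge\frac12\alpha^*|Q'(0)|$.

The parts of $\varphi$ that come from $F$ and $g_1$ are convex on $[0,1]$. The part from $g_2$ is convex as long as $c_2=g_2$, which includes $[0,\alpha^*]$, and nondecreasing afterwards. Its slope at $\alpha^*$ is negative. Thus $\varphi$ is convex on $[0,\alpha^*]$ and lies above its tangent at $\alpha^*$ on $[\alpha^*,1]$.

It follows that (8) holds exactly for $\alpha\le\alpha^*$, which gives the first part of (19). The second part follows from $H^{\rm new}=(1-\alpha_k)^2H+G(\alpha_k)$ and $G(\alpha_k)\ge10^{-4}G(\alpha^*)$.

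*Phase 3: accumulating $H$.* A round starts with $\frac12h_2\le|F'(\xi)|\le h_2$, as is the case after Phase 2. It consists of up steps until $|\xi|\ge h_2$, one transfer, and down steps until $|F'(\xi)|\le h_2$. A down step at most halves $|F'|$. So the starting condition is restored, and $h_2\le2|F'|$ throughout. We perform $\lceil\sqrt{s_0}\,\rceil$ rounds.

The ratio $|\xi|/h_2$ starts at $1/(2s)$ or more. It at least doubles in each up step and is at most $60$ when these steps end. The transfer leaves it unchanged. Each down step multiplies it by at most $0.96$, until it is at most $1/s$.

As long as $s_0/2\le s\le2s_0$, a round therefore has $O(\log s_0)$ steps. Each step changes $s$ by less than $5$, so for small $\eta$ this range is never left. The sum of all steplengths in Phase 3 is $O(s_0^{-1/2}\log s_0)$. In particular, $\prod(1-\alpha_k)^2\ge\frac12$ and $v_2\ge50$.

In the first step of each round, (7) gives

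$$\tfrac12r_2h_2^2\ge2v_2^2/\Lambda\ge8.$$

During the round this quantity falls by a factor of at most $8$. So it stays at least $1$, and (18) holds.

In each transfer, $\alpha^*|Q'(0)|\ge\alpha^*r_2h_2D_2=\frac12r_2h_2^2\ge1$. By (19), Phase 3 ends with $H\ge\frac14\,10^{-4}\sqrt{s_0}$.

*Phase 4: climbing.* Take up steps until $|\xi|\ge\xi_0$. Each lowers $s$ by at least one. So there are at most $2s_0$ of them, and their steplengths sum to at most $\frac1{16}(1+\log(2s_0))$. Since $(1-\alpha)^2\ge e^{-4\alpha}$ for $\alpha\le\frac12$, we have throughout this phase

$$Q(0)\ge H\ge c\,s_0^{1/4}$$

with an absolute constant $c>0$. For small $\eta$, (18) continues to hold.

*Phase 5: returning.* Now $\xi_0\le|\xi|\le29\xi_0\le\frac14$. Step to $-2\operatorname{sign}\xi$. The second entry of the maximum in (7) is again bounded by an absolute constant. We have

$$\varphi(1)=F(2),\qquad\varphi(0)+\mu\varphi'(0)\ge0.8\,Q(0)-1.$$

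Since $Q(0)$ is large, the full step is accepted. It gives $|\xi|=2$, $h=0$ and $v=0$, and the next cycle begins.

The iterates are bounded, so they have an accumulation point with $|\xi|=2$. It is not a Kuhn-Tucker point. ∎

The second example shows that, under (D), Theorem (4.6) cannot be strengthened to convergence of the iterates, however smooth the data are.

**(5.3) Theorem:** *There are a problem with quadratic objective and constraints and a run of Algorithm (3.1) with rule (D), satisfying (i)–(iii), such that $\alpha_k=1$ for all $k$ and the accumulation points of $\{x_k\}$ fill an arc.*

**Proof:** Minimize $\frac12\xi^2$ in the variables $(\xi,y,z,w)$, subject to

$$g_1=y-z^2=0,\qquad g_2=y-z^2+\xi w=0.$$

We keep $w=0$, so that $g_1=g_2=:g$ along every step. Let $a_i=1/(6(i+1))$, $u_{2i}=u_{2i+1}=(-1)^i(1,-1)$ and $v_0=-u_0$. The two penalty parameters then have a common value $r$, and the line search function is $\frac12\xi^2+rg^2$. In each step, $d_y$ is fixed by the linearized constraints. Lemma (5.1) applies to the steps below with a uniform constant.

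At $k=2i$ we have $|\xi|=a_i$ and $g=-a_i^2$. Step to $-2a_{i+1}\operatorname{sign}\xi$ with $d_z=0$. Then $2a_i^2\le d^TBd\le3a_i^2$. By (7) and induction, $16/3\le ra_i^2\le8$. Thus

$$\varphi(1)\le2a_i^2<\bigl(0.5-0.3+0.8\cdot\tfrac{16}3\bigr)a_i^2\le\varphi(0)+\mu\varphi'(0).$$

At $k=2i+1$ we have $|\xi|=2a_{i+1}$, $g=0$ and $u=v$. Halve $\xi$ and take $d_z=\pm a_{i+1}$. Rule (D) gives $r\le(2i+1)\sqrt8/a_i$, whence $ra_{i+1}^2<1$. So

$$\varphi(1)\le1.5\,a_{i+1}^2<1.8\,a_{i+1}^2=\varphi(0)+\mu\varphi'(0).$$

The new point has $|\xi|=a_{i+1}$ and $g=-a_{i+1}^2$, as required.

Start at $z=0$, and reverse the sign of $d_z$ only when $z$ would leave $[0,1]$. Since $a_i\to0$ and $\sum a_i=\infty$, every point $(0,z^2,z,0)$ with $0\le z\le1$ is an accumulation point. ∎

## 6. Further comments

Since the proof of Theorem (4.6) rests on the time needed to leave a stationary point, one might expect the threshold to be Osgood's condition $\int_0dt/\omega(t)=\infty$ for uniqueness in ordinary differential equations [6]. Theorem (5.2) shows that it is not, because $t\log(1/t)$ satisfies that condition. The escape time in the example does tend to infinity. However, the repeated increases of $r_2$ store enough in the penalty term of $g_1$ to outlast it.

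Two questions remain. We do not know whether (T) can be dropped under rule (D). By Corollary (4.7), this matters only for data that are not of class $C^{\max(n,2)}$. Also, the bounds on $B_k$ are assumed here, as in [11], and the matrices of Section 5 are chosen for the purpose. Whether the same behaviour occurs with Powell's modified BFGS update is not decided by these examples.
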